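# Exponential Separations for Learning Dynamical Correlators: A Short Proof from Purity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of learning out-of-time-ordered correlators (OTOCs) depends sharply on the available hardware. Chiew, Angrisani and Holmes showed that ancillas give an exponential saving for estimating all diagonal OTOCs, and that quantum memory gives one for estimating all OTOCs. Their proof draws on three separate lower bounds and two algorithms from quantum learning theory. Here we give a short, self-contained proof of both separations, including the tight tradeoff between ancillas and queries. Each lower bound is a purity bound for a single run, summed over runs by the chain rule. Each upper bound uses the same prepare-and-measure estimator. These tools also recover the tight bounds for local OTOCs.

## I. Introduction

An experiment on $n$ qubits has exponentially many properties, and each measurement reveals at most a few bits per qubit. How many repetitions are needed to learn a family of properties therefore depends on what the apparatus can do coherently.

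Randomized measurements suffice for many local observables [2]. Estimating all Pauli expectation values efficiently requires joint measurements on several copies of a state [3, 4]. For channels, ancillas give an exponential advantage in learning Pauli eigenvalues [5–7], and quantum memory gives one in learning the Pauli transfer matrix (PTM) [8].

Chiew, Angrisani and Holmes [1] established both kinds of separation for OTOCs. These main results, their Theorems 4 and 5, are our subject. The lower bounds in Ref. [1] are inherited from three different arguments: a likelihood-ratio martingale analysis [7], a mutual-information computation [5], and a learning-tree bound with a supremum over inputs and measurements [8]. The upper bounds use stabilizer coverings with twirling, following Ref. [5], and Pauli shadow tomography [3].

Other proofs exist for individual pieces. Ref. [6] treats ancilla-free protocols, even with mid-circuit measurements, through a recurrence for intermediate states and an induction on total variation distance. Kang, Jeon and Oh [9] treat single-query runs on Pauli channels by averaging over a sign and combining a min-entropy inequality with Walsh–Hadamard orthogonality. Subramanian, Kwon and Jiang [10] recover the bound of Ref. [8] from a master lemma for parallel queries.

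Our first simplification concerns the algorithms. One estimator learns all diagonal PTM entries with any number of ancillas. A swap turns products of off-diagonal entries into diagonal entries, so this estimator also learns all OTOCs.

Our second simplification replaces the three lower-bound arguments by one. In each access model, the squared changes in the likelihood of an outcome, summed over the hard instances, are controlled by the purity of a density matrix (Table I). The chain rule for relative entropy then adds up the runs. It does not require outcome probabilities to be linear in the channel, so runs with many queries need no separate statistical argument. This use of the chain rule is standard [11–13], and we credit the other borrowed ideas where they enter. The proofs assume only textbook facts.

| Problem | Access | Queries | Source of the bound |
|---|---|---|---|
| All diagonal OTOCs | no ancillas; adaptive; memory | $\Omega(2^n/\epsilon^2)$ | purity of the states between queries |
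| All diagonal OTOCs | $k$ ancillas; non-adaptive; no memory | $\Theta(n2^{n-k}/\epsilon^2)$ | purity of $\tau$ after Bell dephasing; the estimator |
| All OTOCs | any ancillas; adaptive; no memory | $\Omega(4^n/\epsilon^2)$ | purity of $\tau$ |
| All OTOCs | two queries per run | $O(n/\epsilon^4)$ | the estimator after a swap |

**Table I.** The bounds that make up the two separations. Here $\tau$ is a $2n$-qubit state attached to a measurement outcome, defined in Eq. (C1).

## II. Framework

Let $d=2^n$ and $\mathcal P_n=\{\mathbb I,X,Y,Z\}^{\otimes n}$. The PTM entries of an $n$-qubit map $\Lambda$ are $c_\Lambda(P,Q)=\operatorname{tr}(P\Lambda(Q))/d$ for $P,Q\in\mathcal P_n$.

As in Ref. [1], the dynamics is an unknown doubly-stochastic (that is, unital) channel $\mathcal E$, and $O$ is a Pauli operator. The learner queries the *echo channel* $\Lambda=\mathcal E^\dagger\circ\widetilde O\circ\mathcal E$, where $\widetilde O(X)=OXO$. Its PTM entries are the OTOCs:

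$$
c_\Lambda(P,Q)=\frac1d\operatorname{tr}\big(\mathcal E(P)\,O\,\mathcal E(Q)\,O\big)=c_\Lambda(Q,P). \tag{1}
$$

Those with $P=Q$ are *diagonal*.

A protocol is a sequence of *runs*. Each run prepares a state of the system and $k$ ancilla qubits, queries $\Lambda$, and measures everything. Without *quantum memory*, a run contains one query. With it, a run may contain any number of queries, interleaved with arbitrary channels on the available qubits. A protocol is *adaptive* if its runs may depend on earlier outcomes. It *estimates* a family of numbers if, with probability at least $2/3$, every output is within $\epsilon$ of its target. We take $0<\epsilon\le1/3$, which includes the ranges used for the separations in Ref. [1].

Let $|\mathbb I\rangle\!\rangle$ be the normalized maximally entangled state. The vectors $|R\rangle\!\rangle=(R\otimes\mathbb I)|\mathbb I\rangle\!\rangle$, for $R\in\mathcal P_n$, form the Bell basis. Every $P\otimes P^T$ is diagonal in this basis. The Choi operator of $\Lambda$ is

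$$
J_\Lambda=(\Lambda\otimes\mathrm{id})\big(|\mathbb I\rangle\!\rangle\langle\!\langle\mathbb I|\big)=\frac1{d^2}\sum_{Q\in\mathcal P_n}\Lambda(Q)\otimes Q^T. \tag{2}
$$

Finally, orthogonality of the Pauli operators gives the *purity identity*. For every $m$-qubit state $\sigma$,

$$
\sum_{P\in\mathcal P_m}\operatorname{tr}(P\sigma)^2=2^m\operatorname{tr}(\sigma^2)\le2^m\|\sigma\|_\infty\le2^m. \tag{3}
$$

## III. Algorithms

*Diagonal entries.* To estimate $c_\Lambda(P,Q)$, one can prepare a random eigenstate of $Q$, apply $\Lambda$, measure $P$, and multiply the two eigenvalues. This is the estimator used in direct fidelity estimation of channels [14]. Commuting operators can share a run, and pairing $k$ system qubits with ancillas lets $2^{n+k}$ of them do so [5]. We choose the commuting set at random.

**Proposition 1** (Diagonal entries with $k$ ancillas). *For $0\le k\le n$, all diagonal PTM entries of any $n$-qubit channel can be estimated to error $\epsilon$, with failure probability at most $\delta$, from*
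$$O\big(2^{n-k}(n+\log(1/\delta))/\epsilon^2\big)$$
*queries. The protocol uses $k$ ancillas, is non-adaptive, and has no quantum memory.*

*All entries.* Let $\mathcal S$ be the channel that swaps two $n$-qubit registers. For any $n$-qubit channels $\Lambda$ and $\Gamma$,

$$
c_{\mathcal S\circ(\Lambda\otimes\Gamma)}(Q\otimes P,\;Q\otimes P)=c_\Lambda(P,Q)\,c_\Gamma(Q,P). \tag{4}
$$

The left side is a diagonal entry, so Proposition 1 applies. Taking $\Gamma=\Lambda$ gives the squares of all OTOCs. Taking for $\Gamma$ a known channel with nearly the same squares then gives their signs. This second step is a channel form of the mimicking-state idea of Refs. [15, 16].

**Proposition 2** (All OTOCs with two queries per run). *All OTOCs can be estimated to error $\epsilon$, with failure probability at most $\delta$, from $O\big((n+\log(1/\delta))/\epsilon^4\big)$ queries, with at most two queries in each run.*

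Both propositions are proved in Appendix B.

## IV. Lower bounds and exponential separations

*Exponential separations.* The following are Theorems 4 and 5 of Ref. [1]. We prove their lower bounds in a slightly stronger form: $O$ may be any fixed non-identity Pauli operator, known to the learner.

**Theorem 1** (Separation by ancillas). *Consider estimating all diagonal OTOCs of an unknown doubly-stochastic channel.*

1. *Without ancillas, $\Omega(2^n/\epsilon^2)$ runs, and hence queries, are necessary, even with adaptivity and quantum memory.*
2. *With $n$ ancillas, $O(n/\epsilon^2)$ queries suffice, with neither adaptivity nor quantum memory.*
3. *With $0\le k\le n$ ancillas, and with neither adaptivity nor quantum memory, the query complexity is $\Theta(n2^{n-k}/\epsilon^2)$.*

**Theorem 2** (Separation by quantum memory). *Consider estimating all OTOCs of an unknown doubly-stochastic channel, with adaptivity and any number of ancillas allowed. Without quantum memory, $\Omega(4^n/\epsilon^2)$ runs are necessary. With quantum memory, $O(n/\epsilon^4)$ queries suffice.*

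*Proof sketch.* Appendix C contains the full proofs. We perturb the completely depolarizing channel by $\Theta(\epsilon)$ in one OTOC. There are about $d^2$ diagonal choices and about $d^4/4$ choices in all. By Eq. (3), the squared relative changes in the probability of any one outcome sum to $O(\epsilon^2d)$, $O(\epsilon^22^kd)$ and $O(\epsilon^2d^2)$ in the three models of Table I. The chain rule shows that the number of runs is at least of the order of the number of choices divided by this sum. For non-adaptive protocols, Fano's inequality gives a further factor $n$. ∎

*Local OTOCs.* The same lemmas recover the bounds in Theorems 1 and 3 of Ref. [1]. Call a measurement *local* if each POVM element is a tensor product of positive single-qubit operators.

**Theorem 3** (Tight bounds for weight-$w$ OTOCs). *Consider non-adaptive protocols with local measurements and no quantum memory. After the runs, they receive a list of $M$ OTOCs whose Pauli operators have weight $w\ge1$.*

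1. *With product inputs, $O(9^w\log(M/\delta)/\epsilon^2)$ queries suffice for failure probability $\delta$. For diagonal lists, $9^w$ can be replaced by $3^w$.*
2. *Let $\epsilon\le1/5$ and $M\ge3$. Diagonal lists with $M\le3^w\binom nw$ require $\Omega(3^w\log M/\epsilon^2)$ queries. With product inputs, general lists with $M\le\frac129^w\binom nw\binom{n-w}w$ require $\Omega(9^w\log M/\epsilon^2)$ queries.*

The proof, in Appendix D, is not needed for the separations. It replaces the three-party communication argument of Refs. [1, 2] by selecting the $M$ targets about which the protocol learns least.

## V. Discussion

The three exponents in the lower bounds have a common origin. An ancilla-free run is limited by the purity of $n$-qubit states, which gives $2^n$. A single query with unlimited ancillas is limited by the purity of a $2n$-qubit state, which gives $4^n$. With $k$ ancillas, that state has overlap at most $2^{k-n}$ with each Bell state, which gives $2^{n-k}$.

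The theorems concern queries, and we have not optimized constants or running time. In particular, Proposition 2 finds $\Gamma$ by exhaustive search. The sign-recovery step of Ref. [3] avoids this search, but measures many copies jointly. Our argument does not decide whether adaptive protocols must also pay the factor $n$. Nor does it give the query tradeoff when $k>0$ ancillas are combined with quantum memory; see Ref. [17] for the analogous tradeoff for states.

# Appendix

## A. Preliminaries

### 1. Textbook facts

Logarithms are natural, and $D(\mu\|\nu)=\sum_y\mu(y)\log(\mu(y)/\nu(y))$. We write outcomes as discrete; for general POVMs, replace probabilities by densities.

- **Choi.** The map $\Lambda\mapsto J_\Lambda$ is a linear bijection, and $\Lambda$ is completely positive if and only if $J_\Lambda\ge0$.
- **Clifford transitivity.** For a Pauli operator $P\ne\mathbb I$ and a uniformly random Clifford unitary $V$, the operator $V^\dagger PV$ is, up to sign, a uniformly random non-identity Pauli operator.
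- **Bernstein.** Suppose $\operatorname{Var}Y\le v$ and $|Y-\mathbb EY|\le b$. The average of $N$ independent copies of $Y$ differs from $\mathbb EY$ by more than $\epsilon$ with probability at most $2\exp\big(-N\epsilon^2/(2v+2b\epsilon/3)\big)$.
- **Chain rule.** For two laws $\mu,\nu$ of a finite sequence, $D(\mu\|\nu)$ is the sum over steps of the relative entropies of the conditional laws, averaged over a past drawn from $\mu$.
- **Pinsker.** For every event $S$, we have $D(\mu\|\nu)\ge2(\mu(S)-\nu(S))^2$.
- **Fano.** If $S_1,\dots,S_M$ are disjoint events and $\mu_x(S_x)\ge2/3$ for each $x$, then $\frac1M\sum_xD(\mu_x\|\nu)\ge\frac23\log M-\log2$ for every law $\nu$. For $M\ge3$ the right side is $\Omega(\log M)$.

### 2. Hard instances in echo form

A *label* is an unordered pair $x=\{P,Q\}$ of commuting non-identity Pauli operators, with $P=Q$ allowed. There are $d^2-1$ diagonal labels. Each $P\neq\mathbb I$ commutes with $d^2/2-1$ non-identity Pauli operators, itself included, so there are $d^2(d^2-1)/4$ labels in all.

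For a sign $s=\pm1$ and $0\le\theta\le1$, define

$$
\Lambda_{x,s}(X)=\frac1d\Big[\mathbb I\operatorname{tr}X+\frac{s\theta}2\big(P\operatorname{tr}(QX)+Q\operatorname{tr}(PX)\big)\Big]. \tag{A1}
$$

Its PTM entry at $(P,Q)$ is $s\theta/2$ if $P\ne Q$, and $s\theta$ if $P=Q$. At $\theta=0$ it is the completely depolarizing channel $\Lambda_0$.

These channels are among the hard instances of Ref. [1]. We vary the construction given there so that one formula, with one fixed $O$, covers all cases.

**Lemma 1.** *For every Pauli operator $O\ne\mathbb I$, the map $\Lambda_{x,s}$ equals $\mathcal E^\dagger\circ\widetilde O\circ\mathcal E$ for some doubly-stochastic channel $\mathcal E$.*

*Proof.* Choose a Pauli operator $O'$ that anticommutes with $O$, and put $W_\pm=O\pm O'$. These two operators are traceless and anticommute. They satisfy $W_\pm^2=2\mathbb I$ and $OW_\pm O=W_\mp$. Define

$$
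\mathcal E(X)=\frac1d\Big[\mathbb I\operatorname{tr}X+\frac{\sqrt\theta}2\big(W_+\operatorname{tr}(PX)+sW_-\operatorname{tr}(QX)\big)\Big].
$$

This map is unital and trace-preserving. Its Choi operator is $(\mathbb I+H)/d^2$, where
$$H=\tfrac{\sqrt\theta}2\big(W_+\otimes P^T+sW_-\otimes Q^T\big).$$
Since $P$ and $Q$ commute, the two Hermitian terms of $H$ anticommute. Hence $H^2=\theta\,\mathbb I$, and $\mathcal E$ is completely positive.

For non-identity Pauli operators $R,R'$, the OTOC in Eq. (1) is

$$
\frac\theta{4d}\operatorname{tr}\big[(\delta_{RP}W_++s\delta_{RQ}W_-)(\delta_{R'P}W_-+s\delta_{R'Q}W_+)\big]=\frac{s\theta}2\big(\delta_{RP}\delta_{R'Q}+\delta_{RQ}\delta_{R'P}\big).
$$

This agrees with Eq. (A1). The entries involving $\mathbb I$ agree because both maps are unital and trace-preserving. ∎

## B. Upper bounds from one estimator

A *setting* for an $m$-qubit channel $\mathcal N$ is a pair of orthonormal bases $\{|a\rangle\}$ and $\{|b\rangle\}$. The corresponding run prepares a uniformly random $|a\rangle$, applies $\mathcal N$, and measures in $\{|b\rangle\}$. The setting *covers* a Pauli pair $(P,Q)$ if $Q$ is diagonal in the first basis and $P$ in the second.

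**Lemma 2.** *Let $c_1,\dots,c_M$ be target numbers. Suppose that, for each $i$, a random setting covers with probability $q$ a known pair $(P,Q)$ with $c_{\mathcal N}(P,Q)=c_i$. The pair may depend on the setting. Then $\lceil4\log(2M/\delta)/(q\epsilon^2)\rceil$ independent runs estimate all targets to error $\epsilon$, with failure probability at most $\delta$.*

*Proof.* For a setting that covers $(P,Q)$, the sign $\langle b|P|b\rangle\langle a|Q|a\rangle$ has expectation

$$
2^{-m}\sum_{a,b}\langle b|P|b\rangle\langle a|Q|a\rangle\,\langle b|\mathcal N(|a\rangle\langle a|)|b\rangle=c_{\mathcal N}(P,Q).
$$

Let $Y_i$ be this sign divided by $q$ when target $i$ is covered, and $0$ otherwise. Then $\mathbb EY_i=c_i$, $\operatorname{Var}Y_i\le1/q$ and $|Y_i-c_i|\le2/q$. Apply Bernstein's inequality and a union bound. ∎

*Proof of Proposition 1.* Take $\mathcal N=\Lambda\otimes\mathrm{id}$ on $n+k$ qubits, and draw a uniformly random $n$-qubit Clifford unitary $V$. The $2^{n+k}$ operators

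$$
V(A\otimes C)V^\dagger\otimes A,\qquad A\in\mathcal P_k,\quad C\in\{\mathbb I,Z\}^{\otimes(n-k)},
$$

commute, because the commutation signs from the two copies of $A$ cancel. Use a common eigenbasis for both preparation and measurement.

A given $P\ne\mathbb I$ equals $\pm V(A\otimes C)V^\dagger$ for some $A,C$ with probability
$$q=\frac{2^{n+k}-1}{4^n-1}\ge2^{k-n-1}.$$
The setting then covers $(P\otimes A,P\otimes A)$, whose entry is $c_\Lambda(P,P)$. Apply Lemma 2 with $M=4^n-1$. The remaining entry is $c_\Lambda(\mathbb I,\mathbb I)=1$. ∎

*Proof of Proposition 2.* Put $\eta=\epsilon^2/4$. We apply Proposition 1 twice to a channel $\mathcal S\circ(\Lambda\otimes\Gamma)$, with $2n$ ancillas, error $\eta$ and failure probability $\delta/2$. This takes $O((n+\log(1/\delta))/\epsilon^4)$ runs. Assume that both applications succeed. Write $c=c_\Lambda(P,Q)$; each inequality below holds for all $(P,Q)$.

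First take $\Gamma=\Lambda$. By Eqs. (1) and (4), we obtain estimates $e_1$ with $|e_1-c^2|\le\eta$.

Next find, without queries, a channel $\Gamma$ whose entries $g=c_\Gamma(Q,P)$ satisfy $|g^2-e_1|\le2\eta$. The channel $\Lambda$ meets these constraints with $\eta$ to spare, so a sufficiently fine finite net of channels contains a solution. Then $|g^2-c^2|\le3\eta$. With this $\Gamma$, the second application gives estimates $e_2$ with $|e_2-cg|\le\eta$.

If $|g|\ge\epsilon/2$, output $e_2/g$, which is within $\epsilon/2$ of $c$. Otherwise $c^2\le\epsilon^2/4+3\eta=\epsilon^2$, and we output $0$. ∎

## C. Lower bounds from purity

Fix an arbitrary sign $s_x$ for each label and write $\Lambda_x=\Lambda_{x,s_x}$. For a given run, let $p_x$ and $p_0$ be the outcome distributions under $\Lambda_x$ and $\Lambda_0$. Put

$$
r_x(y)=\frac{p_x(y)}{p_0(y)}-1 .
$$

In the runs considered below, an outcome with $p_0(y)=0$ is represented by the zero operator. It never occurs, and we discard it.

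### 1. One run

**Lemma 3.** *Let $\theta\le3/4$. In each of the following cases, every outcome $y$ satisfies the stated bound, and $|r_x(y)|\le\theta$ for every label $x$ in the sum.*

- (a) *One query, any number of ancillas:* $\ \sum_{x}r_x(y)^2\le\theta^2d^2$.
- (b) *One query, $k\le n$ ancillas:* $\ \sum_{x\text{ diagonal}}r_x(y)^2\le\theta^22^kd$.
- (c) *Any number of queries, no ancillas:* $\ \sum_{x\text{ diagonal}}r_x(y)^2\le16\,\theta^2d$.

The operator $T$ below is a process-POVM element [18]. Estimates of type (b) appear in Refs. [5, 9], and our argument is closest to the min-entropy argument of Ref. [9]. Part (c) follows the idea in Ref. [6] of a recurrence for the intermediate states.

*Proof.* (a) In a single-query run, the probability $p_\Lambda(y)$ is linear in $\Lambda$ and is nonnegative on completely positive maps. By Choi's theorem, $p_\Lambda(y)=\operatorname{tr}(TJ_\Lambda)$ for some $T\ge0$. Since $J_{\Lambda_0}=\mathbb I/d^2$, the state $\tau=T/\operatorname{tr}T$ satisfies

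$$
\frac{p_\Lambda(y)}{p_0(y)}=d^2\operatorname{tr}(\tau J_\Lambda)\qquad\text{for every channel }\Lambda. \tag{C1}
$$

Put $f_{PQ}=\operatorname{tr}\big(\tau(P\otimes Q^T)\big)\in[-1,1]$. Equations (2) and (A1) give
$$r_x(y)=s_x\theta\,\frac{f_{PQ}+f_{QP}}2 .$$
Since $Q^T=\pm Q$, convexity of the square and Eq. (3) yield
$$\sum_xr_x(y)^2\le\theta^2\sum_{P,Q}f_{PQ}^2\le\theta^2d^2.$$

(b) Let $\rho$ be the input state and $\rho_{\rm anc}$ its ancilla marginal. If $\rho$ is pure, with Schmidt decomposition $\sum_{i=1}^{2^k}\sqrt{\lambda_i}\,|\phi_i\rangle|\psi_i\rangle$, then Cauchy–Schwarz gives

$$
\rho\le2^k\sum_i\lambda_i\,|\phi_i\rangle\langle\phi_i|\otimes|\psi_i\rangle\langle\psi_i|\le2^k\,\mathbb I\otimes\rho_{\rm anc}.
$$

The inequality $\rho\le2^k\,\mathbb I\otimes\rho_{\rm anc}$ extends to mixed states by linearity. Its right side is $2^kd$ times the output under $\Lambda_0$, and is unchanged by conjugating the system with a Pauli operator $R$. Hence $p_{\widetilde R}(y)\le2^kd\,p_0(y)$. The Choi state of $\widetilde R$ is the Bell state $|R\rangle\!\rangle$, so Eq. (C1) gives

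$$
\langle\!\langle R|\tau|R\rangle\!\rangle\le2^k/d .
$$

Let $\bar\tau$ be $\tau$ dephased in the Bell basis. It has the same coefficients $f_{PP}$, and $\|\bar\tau\|_\infty\le2^k/d$. Equation (3) for $\bar\tau$ gives $\sum_Pf_{PP}^2\le2^kd$, as required.

(c) Index the diagonal labels by $P$. Let $\mathcal C_j$ be the channel applied just before query $j$, with $\mathcal C_1$ preparing the input state. Under $\Lambda_P$, the state after query $j$ has the form $(\mathbb I+u_j(P)P)/d$. With $u_0=0$, Eq. (A1) gives

$$
u_j(P)=s_P\theta\operatorname{tr}\Big[P\,\mathcal C_j\Big(\frac{\mathbb I+u_{j-1}(P)P}d\Big)\Big].
$$

In particular $|u_j(P)|\le\theta$. Also $|\operatorname{tr}(P\,\mathcal C_j(P/d))|\le1$, because $P/d$ is half the difference of two states. Therefore

$$
|u_j(P)|\le\theta\Big(\big|\operatorname{tr}\big(P\,\mathcal C_j(\mathbb I/d)\big)\big|+|u_{j-1}(P)|\Big).
$$

The state $\mathcal C_j(\mathbb I/d)$ does not depend on $P$. Taking Euclidean norms over $P$ and using Eq. (3),
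$$\|u_j\|_2\le\theta\big(\sqrt d+\|u_{j-1}\|_2\big).$$
Since $\theta\le3/4$, induction gives $\|u_j\|_2\le4\theta\sqrt d$ for every $j$.

If the run ends after query $\ell$ with POVM element $E_y$, then $r_P(y)=u_\ell(P)\operatorname{tr}(E_yP)/\operatorname{tr}E_y$. Thus $|r_P(y)|\le|u_\ell(P)|$, which proves both claims. ∎

### 2. Many runs

Consider a protocol with at most $N$ runs, padded with trivial runs if it stops early. Let $\mathbb P_x$ and $\mathbb P_0$ be the laws of its transcript, including its random seed, under $\Lambda_x$ and $\Lambda_0$.

**Lemma 4.** *Fix a set of labels. Suppose that $\sum_xr_x(y)^2\le B$ for every outcome of every run that the protocol may perform.*

- (i) *If $|r_x(y)|\le3/4$ always holds, then $\sum_xD(\mathbb P_0\|\mathbb P_x)\le4NB$.*
- (ii) *If the protocol is non-adaptive, then $\sum_xD(\mathbb P_x\|\mathbb P_0)\le NB$.*

*Proof.* From $\log t\le t-1$ we have $D(\mu\|\nu)\le\sum_y(\mu(y)-\nu(y))^2/\nu(y)$. For one run, in cases (i) and (ii) respectively, this gives

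$$
D(p_0\|p_x)\le4\sum_yp_0(y)\,r_x(y)^2,\qquad D(p_x\|p_0)\le\sum_yp_0(y)\,r_x(y)^2 .
$$

Summed over $x$, these are at most $4B$ and $B$.

The chain rule averages these divergences over the choice of each run. The distribution of that choice does not depend on $x$: in (i) it is drawn under $\mathbb P_0$, and in (ii) it depends only on the seed. We may therefore sum over $x$ inside each of the $N$ averages. ∎

### 3. Proof of Theorems 1 and 2

The upper bounds are Propositions 1 and 2 with $\delta=1/3$. For the lower bounds, set $\theta=9\epsilon/4$, so that $2\epsilon<\theta\le3/4$. By Lemma 1, the protocol must succeed on every $\Lambda_{x,s}$.

*Adaptive protocols.* Suppose that the protocol estimates the OTOCs of $M$ labels. For such a label $x$, let $S_x$ be the event that its estimate is positive. Since $\theta/2>\epsilon$, this event has probability at least $2/3$ under $\Lambda_{x,+}$ and at most $1/3$ under $\Lambda_{x,-}$. We can thus choose $s_x$ so that $|\mathbb P_x(S_x)-\mathbb P_0(S_x)|\ge1/6$.

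Pinsker's inequality gives $D(\mathbb P_0\|\mathbb P_x)\ge1/18$, and Lemma 4(i) gives $N\ge M/(72B)$.

For Theorem 1.1, use the diagonal labels and Lemma 3(c):
$$
N\ge\frac{d^2-1}{72\cdot16\,\theta^2d}=\Omega(2^n/\epsilon^2).
$$

For Theorem 2, use all labels and Lemma 3(a):
$$
N\ge\frac{d^2(d^2-1)/4}{72\,\theta^2d^2}=\Omega(4^n/\epsilon^2).
$$

*Non-adaptive protocols.* For Theorem 1.3, use the $M=d^2-1$ diagonal labels with all signs positive. Any two of these instances differ by $\theta>2\epsilon$ in some diagonal OTOC, so their success events are disjoint. Fano's inequality, Lemma 4(ii) and Lemma 3(b) give

$$
\frac23\log(d^2-1)-\log2\le\frac1M\sum_xD(\mathbb P_x\|\mathbb P_0)\le\frac{N\theta^22^kd}{d^2-1}.
$$

Hence $N=\Omega(n2^{n-k}/\epsilon^2)$. ∎

## D. Tight bounds for weight-$w$ OTOCs

*Proof of Theorem 3.* Put $q=3^{-w}$ for diagonal lists and $q=9^{-w}$ for general lists.

*Upper bound.* On each qubit, choose a uniformly random Pauli axis for preparation. Measure along the same axis for diagonal lists, and along an independent random axis for general lists. Each target is covered with probability $q$, so Lemma 2 applies. Copies of $J_\Lambda$ serve equally well, because measuring their second half in the complex-conjugate basis simulates the random preparation.

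*Lower bound.* Set $\theta=5\epsilon\le1$ and take all signs positive. As candidate labels, use either the weight-$w$ diagonal labels or the pairs of weight-$w$ operators with disjoint supports. Their number $K$ is the upper limit on $M$ in the theorem.

Write a POVM element as $\beta\otimes F$, where $\beta$ is a product state of the system and $F\ge0$ acts on the ancillas. Let $\alpha$ be the state proportional to $\operatorname{tr}_{\rm anc}((\mathbb I\otimes F)\rho)$, where $\rho$ is the input. If $\rho$ is a product state, so is $\alpha$. The outcome probability is proportional to $\operatorname{tr}(\beta\Lambda(\alpha))$, so

$$
r_x(y)=\frac\theta2\big(\operatorname{tr}(\beta P)\operatorname{tr}(\alpha Q)+\operatorname{tr}(\beta Q)\operatorname{tr}(\alpha P)\big).
$$

In a product state, the squared expectations of the $3^w$ Pauli operators with a given support sum to a product of squared Bloch lengths, which is at most $1$. Apply this to $\beta$ in the diagonal case, and to both $\beta$ and $\alpha$ in the general case. In either case $\sum_xr_x(y)^2\le K\theta^2q$.

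By Lemma 4(ii), the average of $D(\mathbb P_x\|\mathbb P_0)$ over the candidates is at most $N\theta^2q$. The same bound holds for the $M$ candidates with the smallest divergences. Since the runs do not depend on the list, we may take these $M$ labels as the list. Their success events are disjoint because $\theta/2>2\epsilon$. Fano's inequality gives $N\theta^2q\ge\frac23\log M-\log2$, which proves the claim. ∎
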